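# A Short Proof of Convergence for the Shadow Simplex Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the Value Convergence Theorem of Ghate, Sharma and Smith under its original hypotheses: the countably infinite linear program is feasible, each constraint has finitely many variables, and the variables have bounds that make the cost series absolutely summable. The proof treats each finite-dimensional problem as a problem on the original feasible region with a truncated objective. It needs no set convergence and no maximum theorem, and it yields an error bound. Under the same authors' additional assumption of extendable truncations, we also prove that their Shadow Simplex method has finite stages and implicitly visits extreme points whose values converge to the optimum. For discounted non-stationary dynamic programs, deterministic or stochastic, with bounded costs and uniformly bounded state and action sets, we prove that its pivots join adjacent extreme points.

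## 1 Introduction

This paper simplifies the analysis of an algorithm for *countably infinite linear programs* (CILPs), whose variables and constraints are both indexed by the positive integers. Such programs describe planning problems with no final period, including Markov decision problems with time-varying data. Much of finite linear programming theory fails for them [1]. For instance, a sequence of improving pivots can converge to a suboptimal value [7].

Ghate, Sharma and Smith [7] addressed this difficulty by optimizing over finite-dimensional projections, or *shadows*, of the feasible region. Their main theorem [7, Theorem 2.9] says that the optimal values of the shadow problems converge to that of the CILP, and that their optimal solutions have an optimal limit point. Their proof regards the shadows as a varying family of feasible regions. It imports Kuratowski convergence of this family from Cross, Romeijn and Smith [5], verifies joint continuity of the objective in the dimension and the decision, and applies Berge's Maximum Theorem. Their treatment of extreme points also uses the Bauer Maximum Principle and three lifting lemmas from [5]. For dynamic programs, they obtain adjacency through a characterization of all extreme points, proved in the deterministic case and stated to extend to the stochastic case.

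Other work has concentrated on pivoting in the infinite-dimensional region itself. Ghate and Smith [8] did this for non-stationary Markov decision problems, and Ghate, Ryan and Smith [6] for CILPs in a Hilbert space. Smith and Ryan [13] recently gave a geometric method in locally convex spaces, together with a correction to [6]. These papers study different algorithms, and the last two assume non-degeneracy.

The arguments closest to ours concern finite approximation. Grinold [9] proved value convergence for a class of infinite-horizon linear programs. Combining uniformly small tail costs with compactness is a standard device in infinite-horizon optimization; see Bean and Smith [2] and Schochetman and Smith [12]. For CILPs over measures with a moment bound, Kuntz, Thomas, Stan and Barahona [10, Section 3] combine a tail estimate with a separate proof that their approximating feasible regions converge. We claim no novelty for the tail estimate or for the compactness argument.

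The simplification here is that, for shadows, no convergence of feasible regions is needed. Minimizing over a shadow is the same as minimizing a partial sum of the objective over the *original* region. The theorem then follows from one inequality and one diagonal subsequence (Section 2). We go on to derive the conclusions of [7] about the algorithm, with an error bound at every iterate (Section 3). One argument gives adjacency for both kinds of dynamic program, without characterizing all extreme points (Section 4). We use only elementary analysis and the finite Simplex method, and no result of [5] or [7]. Complete proofs are in Appendix A.

## 2 Problem Formulation, Value Convergence and Examples

Consider the problem

$$
(P)\qquad \min\ C(x)=\sum_{j=1}^\infty c_jx_j\quad\text{subject to}\quad \sum_{j=1}^\infty a_{ij}x_j=b_i\ \ (i\ge1),\qquad x_j\ge0\ \ (j\ge1).
$$

Its feasible region is denoted by $F$. We give $\mathbb R^\infty$ the metrizable topology of coordinatewise convergence. A *limit point* of a sequence is the limit of a subsequence. The following assumptions are those of [7] and are in force throughout.

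**Assumption 2.1. Feasibility:** *$F\ne\emptyset$.*

**Assumption 2.2. Finitely Supported Rows:** *For each $i$, only finitely many $a_{ij}$ are non-zero.*

**Assumption 2.3. Variable Bounds:** *There are numbers $u_j\ge0$ with $x_j\le u_j$ for all $x\in F$ and all $j$.*

**Assumption 2.4. Uniform Convergence:** *These numbers can be chosen so that $\sum_j|c_j|u_j<\infty$.*

Fix such a choice. For $N\ge0$ put

$$
C_N(x)=\sum_{j\le N}c_jx_j,\qquad \varepsilon_N=\sum_{j>N}|c_j|u_j .
$$

Then $\varepsilon_N\to0$, and

$$
C_N(y)-\varepsilon_N\le C(y)\le C_N(y)+\varepsilon_N\qquad\text{for all }y\in F. \tag{1}
$$

**Lemma 2.5.** *$F$ is compact and $C$ is continuous on $F$.*

Thus $(P)$ has a finite optimal value $V$ and a non-empty compact set $F^*$ of optimal solutions.

The $N$th *shadow* of $F$ is $F_N=\{(y_1,\dots,y_N):y\in F\}$. When taking limits, we pad its points with zeros to place them in $\mathbb R^\infty$. A *lift* of $x\in\mathbb R^N$ is a point of $F$ whose first $N$ coordinates are $x$. By definition, $F_N$ consists of the points that have a lift.

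The shadow problem $P(N)$ minimizes $C_N$ over $F_N$. Write $V_N$ for its optimal value and $F_N^*$ for its set of optimal solutions. Since $C_N$ has the same value at a point and at each of its lifts,

$$
V_N=\min_{x\in F_N}C_N(x)=\min_{y\in F}C_N(y), \tag{2}
$$

where the minimum is attained because $F$ is compact. The next result contains [7, Theorem 2.9].

**Theorem 2.6. Value Convergence:** *Under Assumptions 2.1–2.4,*

$$
|V_N-V|\le\varepsilon_N\quad\text{for every }N,
$$

*and hence $V_N\to V$. If $N_k\to\infty$ and $x^k\in F^*_{N_k}$ for each $k$, then $\{x^k\}$ has a limit point, and all its limit points lie in $F^*$.*

The first claim is obtained by minimizing (1) over $F$. For the second, we replace each $x^k$ by a lift. This does not change the limit points, and it produces a minimizing sequence in the compact set $F$.

### 2.1 Examples

**Sharpness of the bound:** Take the constraints $x_j=u_j$ and costs $c_j\ge0$ with $\sum_jc_ju_j<\infty$. Then $V-V_N=\varepsilon_N$ for every $N$.

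**A row with infinite support:** If minima are replaced by infima, our proof of the value bound does not use Assumption 2.2. The claim about limit points, however, fails without it. Take the single constraint $\sum_jx_j=1$, with $c_j=2^{-j}$ and $u_j=1$. The other three assumptions hold, but the infimum $0$ is not attained.

## 3 The Shadow Simplex method

A *face* of a convex set $K$ is a convex subset that contains both endpoints of a segment in $K$ whenever it contains an interior point of that segment. An extreme point is a one-point face. Two distinct extreme points are *adjacent* if the segment between them is a face.

The following facts are immediate from the definition. Intersections of faces are faces, and so are faces of faces. The minimizers of a linear function form a face. Under a linear map from one convex set to another, the preimage of a face is a face.

We need only one existence result for extreme points. It is classical, as is its proof by minimizing one coordinate after another.

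**Lemma 3.1.** *Every non-empty compact face of $F$ contains an extreme point of $F$.*

Applied to $F^*$, the lemma shows that $(P)$ has an optimal extreme point, which is [7, Proposition 2.7]. Applied to the set of lifts of an extreme point of $F_N$, it shows that one of those lifts is extreme in $F$, a result of [5].

To compute with shadows, we need to describe them by constraints. Consider positive integers $N_1<N_2<\cdots$ and $d_1\le d_2\le\cdots$, with $d_n\to\infty$, such that the first $N_n$ rows involve only $x_1,\dots,x_{d_n}$. Set $d_0=0$ and define the *truncations*

$$
T_n=\Big\{x\in\mathbb R^{d_n}:\ x\ge0,\ \ \sum_{j\le d_n}a_{ij}x_j=b_i\ \text{ for } i\le N_n\Big\}.
$$

Clearly $F_{d_n}\subseteq T_n$. The reverse inclusion is [7, Assumption 3.7], where $d_n$ is written $L_{N_n}$.

**Assumption 3.2. Extendability:** *The integers $N_n$ and $d_n$ are chosen so that every point of every $T_n$ has a lift.*

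Under this assumption, $T_n=F_{d_n}$ is a non-empty polytope.

We use the following textbook facts about a finite linear program in standard form with a non-empty bounded feasible region [3, Chapters 2–3]. Phase I of the Simplex method finds a vertex in finitely many steps. From any vertex, Phase II with an anticycling rule, such as Bland's [4], reaches an optimal vertex in finitely many pivots. Each pivot passes between feasible bases by exchanging one variable, and none increases the objective.

**Algorithm 3.3. The Shadow Simplex Method ([7]).** *For $n=1,2,\dots$, carry out stage $n$:*

*(a) Fix the first $d_{n-1}$ variables at their values in $w^{n-1}$, fixing nothing if $n=1$. Use Phase I to find a vertex $v^n$ of the resulting subset of $T_n$.*

*(b) Release the fixed variables. Starting at $v^n$, use Phase II with an anticycling rule to find a vertex $w^n$ minimizing $C_{d_n}$ over $T_n$.*

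The *iterates* of stage $n$ are $v^n$ and the vertices produced by the pivots in (b). From now on, "pivot" refers to these pivots. Let $x^1,x^2,\dots$ list the iterates of all stages in order.

**Theorem 3.4.** *Under Assumptions 2.1–2.4 and 3.2, the following hold.*

1. *Each stage is well defined and performs finitely many operations on finitely many data.*
2. *The iterates $x^k$ have lifts $y^k$ that are extreme points of $F$ and that do not change when the algorithm passes from one stage to the next.*
3. *Every lift $y$ of an iterate of stage $n$ satisfies $0\le C(y)-V\le\varepsilon_{d_{n-1}}$.*

*Consequently $C(y^k)\to V$, and every limit point of $\{y^k\}$ is optimal. If $(P)$ has a unique optimal solution, then $y^k$ converges to it.*

As in [7], pivots are chosen using the truncated objective, and the values $C(y^k)$ are not claimed to be monotone.

## 4 Application to non-stationary deterministic and stochastic dynamic programs

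In period $n\ge1$, a system occupies a state in a finite set $S_n$. These sets are disjoint, and $S_0=\emptyset$. Each state $s$ has a finite non-empty action set $A(s)$. Taking action $a$ in $s\in S_n$ has expected cost $c(s,a)$ and leads to $t\in S_{n+1}$ with probability $p(t\mid s,a)$. Deterministic dynamic programs are the case where all probabilities are $0$ or $1$.

We assume that $|c(s,a)|\le\bar c$ and that each period has at most $M$ state-action pairs. Fix a discount factor $0<\alpha<1$ and weights $\beta(s)>0$ with $\sum_s\beta(s)<\infty$. For $s\in S_n$ define

$$
q_z(s)=\beta(s)+\alpha\sum_{t\in S_{n-1}}\sum_{a\in A(t)}p(s\mid t,a)\,z(t,a).
$$

Both linear programs in [7, Sections 4–5] have the form

$$
(MDP)\qquad\min\sum_{s,a}c(s,a)z(s,a)\quad\text{subject to}\quad\sum_{a\in A(s)}z(s,a)=q_z(s)\ \text{ for all }s,\qquad z\ge0. \tag{3}
$$

The quantity $q_z(s)$ depends only on the preceding period, and it is positive when $z\ge0$. In particular, non-empty action sets are necessary for (3) to be feasible, so requiring them excludes no feasible instance.

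A *policy* $\pi$ chooses an action $\pi(s)\in A(s)$ at every state. It defines a feasible point $z^\pi$, period by period, through the recursion

$$
z(s,\pi(s))=q_z(s),\qquad z(s,a)=0\quad\text{for }a\ne\pi(s). \tag{4}
$$

Order variables and constraints by period, and let $T_n$ be the truncation to the first $n$ periods.

**Lemma 4.1.** *With these truncations, $(MDP)$ satisfies Assumptions 2.1–2.4 and 3.2.*

### 4.1 Adjacency in problem (MDP)

The correspondence between bases and policies is familiar for finite problems [11, Section 6.9] and was carried over to $(MDP)$ in [7, 8]. In infinite dimensions we need only the easy direction, together with a description of some edges.

**Lemma 4.2.** *Each $z^\pi$ is an extreme point of $F$. If $\pi$ and $\pi'$ differ at exactly one state, then $z^\pi$ and $z^{\pi'}$ are adjacent.*

To lift a run of the algorithm, we complete all its iterates with one common policy. This policy records the action that Phase I assigns to each state when that state first appears.

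**Theorem 4.3.** *For $(MDP)$ under the hypotheses of this section, and for any run of Algorithm 3.3 on the truncations above, the lifts in Theorem 3.4 can be chosen so that every pivot moves to an adjacent extreme point of $F$.*

## 5 Conclusions

Under Assumptions 2.1–2.4, value convergence for shadows reduces to the fact that uniformly close functions on the same set have close minima. Compactness then supplies optimal limit points. With extendable truncations, the same tail estimate controls every iterate of the Shadow Simplex method. For the dynamic programs of Section 4, adjacency holds because the constraints can be solved one period at a time.

## A Proofs of Technical Results

Sections A.1 and A.2 contain the entire proof of the Value Convergence Theorem. The remaining sections concern the algorithm.

### A.1 Proof of Lemma 2.5

Along any sequence in $F$, the $j$th coordinate stays in $[0,u_j]$. The Bolzano–Weierstrass theorem and a diagonal selection give a subsequence that converges in every coordinate. Each constraint involves finitely many coordinates, so it holds at the limit. Hence $F$ is compact. By (1), $C$ is the uniform limit on $F$ of the continuous functions $C_N$, so it is continuous. □

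### A.2 Proof of Theorem 2.6

Minimizing each member of (1) over $F$ and using (2) gives $V_N-\varepsilon_N\le V\le V_N+\varepsilon_N$.

Now let $y^k$ be a lift of $x^k$. By (1) and the bound just proved,

$$
V\le C(y^k)\le V_{N_k}+\varepsilon_{N_k}\le V+2\varepsilon_{N_k},
$$

so $C(y^k)\to V$. By Lemma 2.5, $\{y^k\}$ has a limit point, and each of its limit points is feasible with cost $V$. Since $x^k$ and $y^k$ agree in their first $N_k$ coordinates and $N_k\to\infty$, the two sequences have the same limit points. □

### A.3 Proof of Lemma 3.1

Let $G_0$ be the given face, and let $G_j$ be the set of minimizers of $x_j$ over $G_{j-1}$. These are nested non-empty compact faces of $F$, so their intersection is a non-empty face. Every coordinate is constant on it, so it is a single point. □

### A.4 Proof of Theorem 3.4

*Part 1.* In stage 1, the set in step (a) is the non-empty polytope $T_1$. For $n>1$, suppose the vertex $w^{n-1}$ has been found. Coordinate projection maps $T_n=F_{d_n}$ onto $T_{n-1}=F_{d_{n-1}}$. The set in step (a) is the preimage of $w^{n-1}$, so it is a non-empty face of $T_n$. It is described by a finite standard-form system in the unfixed variables. Phase I therefore finds one of its vertices, which is also a vertex of $T_n$, and Phase II then terminates. Only the data of $T_n$ and $c_1,\dots,c_{d_n}$ are used.

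*Part 2.* Each iterate is an extreme point of a shadow, so its lifts form a non-empty compact face of $F$. Cut the list of iterates into blocks by making a cut at each pivot. Within a block, each step is from some $w^{n-1}$ to its extension $v^n$, so these faces are nested. Their intersection is a non-empty compact face, even if the block is infinite. By Lemma 3.1 it contains an extreme point of $F$, which we take as the lift of every iterate in the block.

*Part 3.* Write $m=d_{n-1}$ and $d=d_n$, and fix $x^*\in F^*$. Phase II does not increase its objective, so $C_d(y)\le C_d(v^n)$. Since $v^n$ extends the minimizer $w^{n-1}$, we also have $C_m(v^n)\le C_m(x^*)$; for $n=1$ both sides are zero. Hence

$$
0\le C(y)-C(x^*)\le\sum_{m<j\le d}c_j(v^n_j-x^*_j)+\sum_{j>d}c_j(y_j-x^*_j)\le\varepsilon_m,
$$

because each $j$th coordinate appearing here lies in $[0,u_j]$.

Each stage is finite and $d_n\to\infty$, so $C(y^k)\to V$. By Lemma 2.5, every limit point of $\{y^k\}$ is optimal. Finally, a sequence in a compact metric space with only one limit point converges to it. □

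### A.5 Proof of Lemma 4.1

The rows of (3) are finitely supported. For any policy, recursion (4) started in period 1 gives a feasible point. Started in period $n+1$ from a point of $T_n$, it gives a lift of that point. This verifies Assumptions 2.1, 2.2 and 3.2.

For feasible $z$, let $\mu_n$ be the sum of its period-$n$ coordinates, with $\mu_0=0$. Summing (3) over $S_n$ gives

$$
\mu_n=\sum_{s\in S_n}\beta(s)+\alpha\mu_{n-1},\qquad\text{so}\qquad \mu_n=\sum_{i\le n}\alpha^{n-i}\sum_{s\in S_i}\beta(s).
$$

Thus $\mu_n$ is independent of $z$ and bounds each period-$n$ variable. With these bounds, the series in Assumption 2.4 is at most

$$
\bar cM\sum_n\mu_n=\frac{\bar cM}{1-\alpha}\sum_s\beta(s)<\infty .
$$

This verifies Assumptions 2.3 and 2.4. □

### A.6 Proof of Lemma 4.2

Call a coordinate $(s,a)$ *off-policy* if $a\ne\pi(s)$. A feasible point is determined by its off-policy coordinates, since (3) then gives the others period by period. Also, by non-negativity, the feasible points that vanish on a given set of coordinates form a face. Requiring all off-policy coordinates to vanish gives the face $\{z^\pi\}$, so $z^\pi$ is extreme.

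Suppose $\pi'$ differs from $\pi$ only at $s$, and let $a=\pi'(s)$. Let $G$ be the face on which all off-policy coordinates except possibly $(s,a)$ vanish. It contains $z^\pi$ and $z^{\pi'}$, and the linear function $z\mapsto z(s,a)$ is injective on it.

Every point of $G$ agrees with $z^\pi$ in the periods before that of $s$. Hence $q_z(s)$ has a constant value $q>0$ on $G$, and (3) gives $0\le z(s,a)\le q$ there. Since $z^\pi(s,a)=0$ and $z^{\pi'}(s,a)=q$, every value in $[0,q]$ is already taken on the segment from $z^\pi$ to $z^{\pi'}$. By injectivity, $G$ equals this segment. □

### A.7 Proof of Theorem 4.3

Every point of $T_n$ has a positive variable at each state of the first $n$ periods. There is one row per state, so a basis has at most as many variables as there are states. Each feasible basis therefore consists of exactly one variable per state, and these are the positive variables of its vertex. Thus an iterate of stage $n$ specifies one action at each state of periods $1,\dots,n$, and a pivot changes exactly one of these actions.

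Let $\delta$ be the policy that, in each period $n$, uses the actions specified by $v^n$. Complete the actions of each stage-$n$ iterate to a policy $\pi$ by following $\delta$ after period $n$. The iterate satisfies (4) in its $n$ periods, so $z^\pi$ is a lift of it. This lift is extreme by Lemma 4.2.

The iterates $w^{n-1}$ and $v^n$ receive the same policy: they agree before period $n$, and both completions follow $\delta$ from period $n$ onward. Hence the lift does not change between stages. The policies before and after a pivot differ at exactly one state, so the corresponding lifts are adjacent by Lemma 4.2. □
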